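\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Am}{\operatorname{Am}}

\begin{document}

\begin{center}
\textbf{\Large The Critical Utility Exponent for Insurers under Hedgeable\\[3pt] Stochastic Interest Rates and Compound Poisson Claims}
\end{center}
\begin{center}
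Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies an insurer that pays compound Poisson claims and trades, without doubling strategies, in a complete Brownian financial market with a stochastic interest rate. The claims are independent of the market. Under moment conditions on the market, and for an arbitrary claim-size distribution, we characterize up to a scale factor the tails into which the terminal deficit can be hedged. The criterion covers every tail profile with a doubling property and consists of the convergence of an explicit series. For a Cox--Ingersoll--Ross (CIR) short rate and light-tailed claims it gives a sharp threshold. If the utility $U$ is bounded above and $\log|U(-u)|$ is of order $u^p$, then the value is finite if and only if
\[
p<p^*=\Bigl(1+\tfrac12\sigma_r^2\,b(T/2)^2\Bigr)^{-1},
\]
and in that case an optimal strategy exists. Here $\sigma_r$ is the volatility of the short rate and $b(T/2)$ is the rate sensitivity of a bond whose maturity is half the horizon. For exponential utility, where $p=1$, every admissible strategy has expected utility $-\infty$, whatever the claim-size distribution. For exponential-type claims and $\log|U(-u)|\sim u^p$ with $p<p^*$, we also find the exact first-order growth of the required capital as risk aversion increases. The constant is the price of a strip of American bond puts, from which we build asymptotically optimal hedges.
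\end{abstract}

\section{Introduction}

Expected utility of terminal surplus is a standard criterion for the investment decisions of an insurer, and exponential utility is its most common form. Browne \cite{Browne} solved the problem for a diffusion risk process. Yang and Zhang \cite{YangZhang} and Fern\'andez et al.\ \cite{Fernandez} obtained closed forms with compound Poisson claims, and Brachetta and Ceci \cite{BrachettaCeci} added reinsurance and a stochastic claim intensity. The interest rate is constant in these works.

Random interest rates are naturally handled by taking a zero-coupon bond as num\'eraire, as in Geman et al.\ \cite{Geman}. Young \cite{Young} computed exponential indifference prices of catastrophe bonds and life insurance contracts under an affine term structure, and Becherer \cite{Becherer} studied independent insurance risks attached to a complete financial market. Recently, Karimi, Shokrollahi and Shahmoradi \cite{KSS} combined exponential utility with a Cox--Ingersoll--Ross (CIR) rate \cite{CIR}, a stock, a bond and exponentially distributed claims. They approximate the value function by $-\exp(-A(t,r)x-F(t,r))$ and assume that $A$ stays below the parameter of the claim-size distribution on a truncated range of rates. They attribute this restriction to the choice of exponential claims, and list other distributions among their open directions.

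This raises a prior question: for which preferences and which claims does such a problem have a finite value at all? The duality theories of Owen and \v Zitkovi\'c \cite{OwenZitkovic} and Biagini et al.\ \cite{BFG} allow unbounded liabilities, but they take suitable hedging or integrability bounds as hypotheses. Korn and Kraft \cite{KornKraft} showed that portfolio problems with stochastic coefficients and no liabilities can be ill-posed, and Andersen and Piterbarg \cite{AP} analyzed moment explosions in square-root models. For a bounded liability, indifference prices converge to the superhedging price as risk aversion grows \cite{Six,CarassusRasonyi}, and Robertson and Spiliopoulos \cite{RS} connected large positions with large deviations. Aggregate claims have no finite superhedging price, and we know of no earlier result that determines how far trading can reduce their tail when rates are random.

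The difficulty is that a claim $Y$ paid at time $t$ costs $Y/P(t,T)$ at the horizon, where $P(t,T)$ is the bond price. The bond price can be hedged, but its product with an unhedgeable claim cannot. We consider a complete Brownian financial market with the moment properties of Assumption~\ref{ass:market}, independent claims, and strategies that satisfy a supermartingale condition excluding doubling. There are three main results.
\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:main} decides, up to a scale factor, whether a doubling tail profile can be attained by the terminal deficit. It needs no Markov property and no condition on the claim-size distribution.
\item Theorem~\ref{thm:CIR} evaluates this criterion in the market of \cite{KSS}. Among utilities that are bounded above and have $\log|U(-u)|$ of order $u^p$, there is an explicit critical exponent $p^*<1$, the same for all light-tailed claims. The critical case itself has value $-\infty$. No claim-size distribution, not even a bounded one, makes the exponential problem finite.
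\item Theorem~\ref{thm:capital} treats exponential-type claims and utilities with $\log|U(-u)|\sim u^p$, $p<1$, when the value is finite. It gives the exact leading term of the required capital at large risk aversion, together with hedges that attain it.
\end{enumerate}
The lower bounds use a variant of the usual duality inequality. The new step is the choice of pricing measures, which force bursts of claims into short windows opened when the bond price is low. The decomposition into American options in (3) uses the known link between monotone control and optimal stopping; see Karatzas and Shreve \cite{KaratzasShreve} and, for a closely related construction, El Karoui and Meziou \cite{EKM}.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:tails} proves the general criterion, and Section~\ref{sec:CIR} applies it to CIR and Gaussian rates. Section~\ref{sec:capital} determines the required capital, Section~\ref{sec:econ} discusses the consequences, and Section~\ref{sec:conclusion} concludes. Three technical proofs are in the appendix.

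\section{Preliminaries and Notation}\label{sec:pre}

Fix $T>0$. The space $(\Omega,\mathcal F,\PP)$ carries three independent processes: a $d$-dimensional Brownian motion $W$, a scalar Brownian motion $W^0$, and a compound Poisson process
\[
J_t=\sum_{n\le N_t}Y_n
\]
with intensity $\lambda>0$ and claim sizes distributed as $Y>0$. They generate the augmented filtration $\mathbb F$, while $W$ alone generates $\mathbb F^W$. The claims are \emph{light-tailed} if $\E e^{sY}<\infty$ for some $s>0$. We write $f\asymp g$ if $f/g$ lies between two positive constants for large arguments. The letter $C$ denotes a finite constant that may change from line to line.

\begin{definition}[Loss exponent]
A utility function is a strictly increasing concave map $U:\mathbb R\to(-\infty,0)$. It has loss exponent $p>0$ if $\log|U(-u)|\asymp u^p$ as $u\to\infty$.
\end{definition}

An example is $U(x)=-\int_x^\infty\exp\bigl(-y(1+y^2)^{(p-1)/2}\bigr)\dd y$, which equals $-e^{-x}$ when $p=1$.

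\begin{definition}[Tail profile]
A tail profile is an increasing homeomorphism $\Psi$ of $[0,\infty)$ with the doubling property $\Psi(2v)\le\Gamma\Psi(v)$ for all $v\ge1$ and some constant $\Gamma$. A random variable $X$ meets $\Psi$ at scale $c>0$ if
\[
\E\exp\Psi^{-1}(X^-/c)<\infty .
\]
\end{definition}

Tail profiles grow at most polynomially. If $X$ meets $\Psi$ at scale $c$, then $\PP(X<-c\Psi(v))=O(e^{-v})$. Conversely, this tail bound implies that $X$ meets $\Psi$ at scale $\Gamma c$. If $U$ has loss exponent $p$, the definitions give
\begin{equation}\label{eq:link}
X\text{ meets }v^{1/p}\text{ at a small enough scale}
\ \Longrightarrow\ \E U(X)>-\infty\ \Longrightarrow\
X\text{ meets }v^{1/p}\text{ at some scale},
\end{equation}
where both scales depend only on $U$.

The claims will enter the criterion only through the quantile function
\[
\chi(v)=\sup\{y\ge0:\ \PP(J_T\ge y)\ge e^{-v}\}.
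\]
It is finite and nondecreasing, and $\PP(J_T>\chi(v))\le e^{-v}\le\PP(J_T\ge\chi(v))$.

\begin{proposition}[Quantiles of aggregate claims]\label{prop:claims}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is $c_0>0$ such that $\chi(v)\ge c_0v/\log v$ for large $v$.
\item For light-tailed claims, $\chi(v)=O(v)$. If $-\log\PP(Y>y)\asymp y^k$ with $0<k\le1$, then $\chi(v)\asymp v^{1/k}$.
\item Fix $m\ge1$. For large $v$ and $\varepsilon=v^{-m}$, we have $\PP\bigl(J_{\varepsilon T}\ge\chi(v)\bigr)\ge e^{-(2m+2)v}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:claims}.
\end{proof}

Part (c) says that squeezing an extreme total of claims into a polynomially short window changes the logarithm of its probability by only a bounded factor.

\section{Model Setup}\label{sec:model}

The market has a money account $B_t=\exp\int_0^tr_s\dd s$ and $d$ risky assets with excess returns $\Sigma_t(\dd W_t+\vartheta_t\dd t)$. The matrix $\Sigma$ is invertible $\dd t\otimes\PP$-almost everywhere. The zero-coupon bond with maturity $T$ is traded or replicated, and its positive price satisfies
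\[
\frac{\dd P(t,T)}{P(t,T)}=r_t\dd t+\varsigma_t\cdot(\dd W_t+\vartheta_t\dd t),\qquad P(T,T)=1 .
\]
All coefficients are $\mathbb F^W$-predictable. Put
\[
D_t=\frac1{P(t,T)},\qquad \bar D=\max_{0\le t\le T}D_t .
\]

\begin{assumption}[Forward measure and moments]\label{ass:market}
The stochastic exponential $Z=\mathcal E\bigl(-\int(\vartheta-\varsigma)\cdot\dd W\bigr)_T$ has mean one. Under the forward measure $\dd\QQ=Z\,\dd\PP$,
\[
\sup_{t\le T}\EQ\bigl(|r_t|+|\vartheta_t|+|\varsigma_t|\bigr)^m<\infty\ \text{ for all }m\ge1,
\qquad
\EQ\bar D^{1+\varepsilon}<\infty\ \text{ for some }\varepsilon>0 .
\]
\end{assumption}

This assumption is in force throughout. The process $W^\QQ=W+\int(\vartheta-\varsigma)\dd t$ is a $\QQ$-Brownian motion, and every $(\QQ,\mathbb F^W)$-martingale is a constant plus a stochastic integral with respect to it. Under $\QQ$ the pair $(W^0,J)$ keeps its law and remains independent of $W$. By the Burkholder--Davis--Gundy inequality, $\log Z$ has all moments under $\QQ$.

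We also need to know that $D$ rarely moves fast. It\^o's formula gives $\dd D_t=-D_t(r_t\dd t+\varsigma_t\cdot\dd W^\QQ_t)$. Hence the oscillation of $\log D$ on an interval of length $2\Delta$ has fourth moment at most $C\Delta^2$ under $\QQ$. A union bound over $O(1/\Delta)$ such intervals yields
\begin{equation}\label{eq:osc}
\QQ\bigl(D_t>2D_s\text{ for some }s,t\in[0,T]\text{ with }|t-s|\le\Delta\bigr)\le C\Delta,\qquad 0<\Delta\le T .
\end{equation}

The liabilities, net of premiums, follow
\[
\dd L_t=\alpha\,\dd t+\beta\cdot\dd W_t+\beta_0\,\dd W^0_t+\dd J_t,
\]
with arbitrary constants $\alpha,\beta_0\in\mathbb R$ and $\beta\in\mathbb R^d$. If $u_t$ is the vector of amounts held in the risky assets, we call $\pi_t=\Sigma_t^\top u_t$ the strategy. It is $\mathbb F$-predictable with $\int_0^T|\pi_t|^2\dd t<\infty$ almost surely. The surplus is
\[
\dd X_t=r_tX_t\dd t+\pi_t\cdot(\dd W_t+\vartheta_t\dd t)-\dd L_t,\qquad X_0=x .
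\]

\begin{lemma}[Forward representation]\label{lem:forward}
Let $a_t=\alpha-\beta\cdot\vartheta_t$ and $R=\int_0^TD_t(a_t\dd t+\beta_0\dd W_t^0)$. Then
\begin{equation}\label{eq:forward}
X_T=xD_0+G_T-R-\int_0^TD_t\,\dd J_t,
\qquad
G=\int D(\pi-\beta-X_-\varsigma)\cdot\dd W^\QQ .
\end{equation}
For each $x$, every stochastic integral $G=\int\phi\cdot\dd W^\QQ$ arises from some strategy.
\end{lemma}

\begin{proof}
Write $\dd X=rX\dd t+(\pi-\beta)\cdot(\dd W^\QQ+\varsigma\,\dd t)-a\,\dd t-\beta_0\dd W^0-\dd J$. The product rule gives
\[
\dd(DX)=\dd G-D(a\,\dd t+\beta_0\dd W^0+\dd J),
\]
and $D_T=1$. Conversely, given $\phi$, define $X$ by this equation and take $\pi=\beta+X_-\varsigma+\phi/D$.
\end{proof}

Set $\zeta=\bar D^{-1}\beta_0\int_0^TD_t\dd W^0_t$. Given $(W,J)$, this variable is centered Gaussian with variance at most $\beta_0^2T$, under both $\PP$ and $\QQ$. We have
\begin{equation}\label{eq:R}
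|R|\le R_0+\bar D|\zeta|,\qquad R_0=\int_0^TD_t|a_t|\dd t .
\end{equation}
By H\"older's inequality, $R_0$ and $R$ belong to $L^{1+\varepsilon}(\QQ)$ for some $\varepsilon>0$.

\begin{definition}[Admissible strategies and value]\label{def:adm}
A strategy is admissible if $G$ is a $\QQ$-supermartingale. The value function is $V(x)=\sup\E U(X_T)$, where the supremum runs over admissible strategies.
\end{definition}

This condition excludes doubling strategies and does not depend on $U$. It holds whenever $G$ is bounded below, as it is for all the hedges constructed in Theorems~\ref{thm:main} and~\ref{thm:capital}.

\section{Attainable Deficit Tails and Finiteness of the Value}\label{sec:tails}

For a tail profile $\Psi$, let $c_*(x)$ be the infimum of the scales at which $X_T$ can meet $\Psi$ under an admissible strategy with initial surplus $x$. Define
\begin{equation}\label{eq:series}
S(z)=\sum_{i=1}^\infty\Psi(2^i)\,\QQ\bigl(\bar D\,\chi(2^i)>z\,\Psi(2^i)\bigr),
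\qquad z_*=\inf\{z>0:S(z)<\infty\},
\end{equation}
with the convention $\inf\emptyset=\infty$.

\begin{theorem}[Criterion for attainable tails]\label{thm:main}
Let Assumption~\ref{ass:market} hold, let the claim-size distribution be arbitrary, and let $\Psi$ be a tail profile with doubling constant $\Gamma$. There is $\Lambda<\infty$, depending only on $\Gamma$, such that
\[
\Lambda^{-1}z_*\le c_*(x)\le\Lambda z_*\qquad\text{for every }x\in\mathbb R .
\]
In particular, $\Psi$ can be met at some scale if and only if $S(z)<\infty$ for some $z$. It can be met at every scale if and only if $S(z)<\infty$ for every $z>0$.
\end{theorem}

The lower bound must hold for strategies that react to the claims in any way. We obtain it by testing against pricing measures that insert bursts of claims at stopping times of the financial market.

To keep the bursts independent, extend the probability space and give each claim an independent label $i\ge1$ with probability $2^{-i}$, revealed when the claim arrives. This enlargement preserves martingales and supermartingales. Then $J=\sum_iJ^i$, where the $J^i$ are independent compound Poisson processes with intensities $\lambda2^{-i}$ and the original claim-size distribution.

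\begin{lemma}[Stress inequality]\label{lem:stress}
Let $i$ range over a finite set of labels. For each $i$, take $\Delta_i\in(0,T]$, an $\mathbb F^W$-stopping time $\tau_i$ with values in $[0,T-\Delta_i]\cup\{\infty\}$, and $y_i\ge0$ such that $w_i=\PP(J^i_{\Delta_i}\ge y_i)>0$. Put
\[
\underline D_i=\min_{\tau_i\le t\le\tau_i+\Delta_i}D_t\quad\text{on }\{\tau_i<\infty\},
\qquad
\ell=\log^+Z+\sum_{i:\,\tau_i<\infty}\log\frac1{w_i}.
\]
If an admissible strategy satisfies $\E\exp\Psi^{-1}(X_T^-/c)\le M$, then for every $\eta>1$,
\begin{equation}\label{eq:stress}
\sum_iy_i\,\EQ[\underline D_i;\tau_i<\infty]
\le xD_0-\EQ R+c\,\EQ\Psi(\eta\ell)+cM\sup_{v\ge0}\Psi(v)e^{-(1-1/\eta)v}.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
H=\prod_{i:\,\tau_i<\infty}\frac1{w_i}\,\one\bigl\{J^i_{\tau_i+\Delta_i}-J^i_{\tau_i}\ge y_i\bigr\}.
\]
This variable is bounded. Given $(W,W^0)$, its factors are independent with mean one. Thus $\dd\tilde\QQ=H\dd\QQ$ is a probability measure under which $(W,W^0)$ has the same law as under $\QQ$. Write $\tilde\E$ for its expectation.

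\medskip\noindent\textbf{Step 1: Trading has nonpositive mean under $\tilde\QQ$.}
The conditional expectation $H_s=\EQ[H\mid\mathcal F_s\vee\mathcal F^W_T]$ is a product over the labels. A label with $\tau_i>s$ contributes $1$, whether or not $\tau_i$ is finite. A label with $\tau_i\le s$ contributes a function of $\tau_i$ and of the path of $J^i$ up to time $s$. Hence $H_s$ is $\mathcal F_s$-measurable, and it is the density process of $\tilde\QQ$. For $s\le t$,
\[
\EQ[HW^\QQ_t\mid\mathcal F_s]=\EQ[H_sW_t^\QQ\mid\mathcal F_s]=H_sW_s^\QQ .
\]
So $W^\QQ$ is a $\tilde\QQ$-martingale and $G$ is a continuous $\tilde\QQ$-local martingale.

Let $\sigma_n=T\wedge\inf\{t:|G_t|\ge n\}$, so that $\tilde\E G_{\sigma_n}=0$. Admissibility gives $G^-_{\sigma_n}\le\EQ[G_T^-\mid\mathcal F_{\sigma_n}]$. These variables are uniformly integrable under $\QQ$, and also under $\tilde\QQ$ because $H$ is bounded. Fatou's lemma gives $\tilde\E G_T\le0$.

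\medskip\noindent\textbf{Step 2: The deficit must pay for the bursts.}
Under $\tilde\QQ$ we have $\int_0^TD\,\dd J\ge\sum_iy_i\underline D_i\one\{\tau_i<\infty\}$ almost surely. Taking expectations in \eqref{eq:forward},
\[
\sum_iy_i\,\EQ[\underline D_i;\tau_i<\infty]\le xD_0-\EQ R+\tilde\E X_T^- .
\]
Write $X_T^-=c\Psi(\Xi)$, so that $\E e^\Xi\le M$. On $\{\Xi>\eta\ell\}$ the density $\dd\tilde\QQ/\dd\PP=ZH$ is at most $e^\ell\le e^{\Xi/\eta}$. Since $\ell$ depends only on $W$,
\[
\tilde\E\Psi(\Xi)\le\EQ\Psi(\eta\ell)+\E\bigl[\Psi(\Xi)e^{\Xi/\eta}\bigr],
\]
and \eqref{eq:stress} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v_i=2^i$, $\Psi_i=\Psi(v_i)$ and $\chi_i=\chi(v_i)$.

\medskip\noindent\textbf{Step 1: A hedge when the series converges.}
Suppose $S(z)<\infty$ and set
\[
F=\Gamma z\sum_i\Psi_i\,\one\{\bar D\chi_i>z\Psi_i\}.
\]
Then $\EQ F<\infty$, so almost surely only finitely many indicators are nonzero. We claim that
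\begin{equation}\label{eq:super}
\bar D\chi_i\le F+z\Psi_i\qquad\text{for all }i .
\end{equation}
Only the case $\bar D\chi_i>z\Psi_i$ needs proof. Let $j\ge i$ be the largest index with this property. Then $\bar D\chi_i\le\bar D\chi_{j+1}\le z\Psi_{j+1}\le\Gamma z\Psi_j\le F$.

Choose the strategy with
\[
G_t=\EQ[R_0+2F\mid\mathcal F_t^W]-\EQ[R_0+2F],
\]
which is bounded below. Let $I$ be the first $i\ge2$ with $\max(J_T,|\zeta|)\le\chi_i$. Proposition~\ref{prop:claims}(a) and the Gaussian tail bound for $\zeta$ give $\PP(I>i)\le2e^{-v_i}$ for large $i$. Since $v_{i+1}/4=v_i/2$, it follows that $\E e^{v_I/4}<\infty$. By \eqref{eq:forward}, \eqref{eq:R} and \eqref{eq:super},
\[
X_T^-\le C+2z\Psi(v_I)\le C+2\Gamma^2z\,\Psi(v_I/4).
\]
With $c=4\Gamma^2z$ we obtain $\Psi^{-1}(X_T^-/c)\le\max(C,v_I/4)$. Thus $X_T$ meets $\Psi$ at scale $c$, and $c_*(x)\le4\Gamma^2z_*$.

\medskip\noindent\textbf{Step 2: Choice of the bursts.}
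Conversely, suppose an admissible $X_T$ meets $\Psi$ at scale $c$. Fix $z>0$ and the least integer $m$ with $2^m>\Gamma$. Take
\[
\Delta_i=T2^{-mi},\qquad y_i=\chi_i,\qquad
\tau_i=\inf\{t\le T-\Delta_i:\ D_t\chi_i\ge z\Psi_i/2\}.
\]
The variable $J^i_{\Delta_i}$ has the law of $J_{\varepsilon T}$ with $\varepsilon=v_i^{-(m+1)}$. By Proposition~\ref{prop:claims}(c), there is $i_0$ such that $\log(1/w_i)\le(2m+4)v_i$ for $i\ge i_0$.

Let $E_i$ be the event in \eqref{eq:osc} with $\Delta=\Delta_i$. Since $\Psi_i\le\Gamma^i\Psi(1)$,
\begin{equation}\label{eq:bad}
\sum_i\Psi_i\,\QQ(E_i)<\infty .
\end{equation}
Outside $E_i$ we have
\begin{equation}\label{eq:good}
\bar D\chi_i>z\Psi_i\quad\Longrightarrow\quad\tau_i<\infty\quad\Longrightarrow\quad\underline D_i\chi_i\ge z\Psi_i/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: Convergence of the series.}
Apply Lemma~\ref{lem:stress} with $\eta=2$ to the labels $i_0,\dots,n$, and put $s_n=\sum_{i=i_0}^n\Psi_i\QQ(\tau_i<\infty)$. By \eqref{eq:bad} and \eqref{eq:good}, the left side of \eqref{eq:stress} is at least $zs_n/4-C$.

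If $j$ is the largest of these labels with $\tau_j<\infty$, then $\ell\le\log^+Z+2(2m+4)v_j$. If there is none, then $\ell=\log^+Z$. Using $\Psi(v+v')\le\Psi(2v)+\Psi(2v')$ and the doubling property, we get in both cases
\[
\Psi(2\ell)\le\Psi(4\log^+Z)+\Lambda_0\sum_{i=i_0}^n\Psi_i\one\{\tau_i<\infty\},
\]
where $\Lambda_0$ depends only on $\Gamma$. The first term is $\QQ$-integrable. Therefore
\[
(z/4-c\Lambda_0)\,s_n\le C,
\]
with $C$ independent of $n$. For $z>4\Lambda_0c$ the sequence $s_n$ is bounded, and \eqref{eq:bad} and \eqref{eq:good} give $S(z)<\infty$. Hence $z_*\le4\Lambda_0c_*(x)$.
\end{proof}

\begin{corollary}[Finiteness of the value]\label{cor:finite}
Let $U$ have loss exponent $p$, and let $x\in\mathbb R$.
\begin{enumerate}[label=(\alph*)]
\item If $-\log\PP(Y>y)\asymp y^k$ and $0<p<k\le1$, then
\[
V(x)>-\infty\quad\Longleftrightarrow\quad\EQ\bar D^{\,k/(k-p)}<\infty .
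\]
\item For any claim-size distribution, if $p=1$ and $V(x)>-\infty$, then $\EQ e^{\varepsilon\bar D}<\infty$ for some $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use \eqref{eq:link} and Theorem~\ref{thm:main} with $\Psi(v)=v^{1/p}$. In (a), Proposition~\ref{prop:claims}(b) gives $\Psi_i/\chi_i\asymp\Psi_i^{(k-p)/k}$. Since $\Psi_i$ is a geometric sequence, for each $z$ the series converges exactly when the stated moment is finite. In (b), convergence of $S(z)$ and Proposition~\ref{prop:claims}(a) give $\sum_i2^i\QQ(\bar D>Ci)<\infty$ for some $C$.
\end{proof}

\begin{proposition}[Existence of an optimal strategy]\label{prop:exist}
If $U$ has a loss exponent and $V(x)>-\infty$, then an admissible strategy attains $V(x)$. If $U$ is strictly concave, the optimal terminal surplus is unique.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:exist}.
\end{proof}

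\section{The Critical Exponent in the CIR Market}\label{sec:CIR}

We now take the market of \cite{KSS}, with the standard specification of the interest-rate risk premium. Let $d=2$ and
\[
\dd r_t=\kappa(\theta-r_t)\dd t+\sigma_r\sqrt{r_t}\,\dd W^1_t,
\qquad
\frac{\dd S_t}{S_t}=\mu_S\dd t+\sigma_S\bigl(\rho\,\dd W_t^1+\sqrt{1-\rho^2}\,\dd W_t^2\bigr),
\]
where $\kappa,\theta,\sigma_r,\sigma_S,r_0>0$, $2\kappa\theta\ge\sigma_r^2$ and $|\rho|<1$. The second risky asset is a zero-coupon bond with maturity at least $T$. The market price of rate risk is $\vartheta^1=\nu\sqrt r$, and we assume that the risk-neutral speed of mean reversion $\bar\kappa=\kappa+\sigma_r\nu$ is positive. With $h=(\bar\kappa^2+2\sigma_r^2)^{1/2}$, the bond formula of \cite{CIR} reads
\begin{equation}\label{eq:bond}
D_t=\exp\bigl(b_0(T-t)+b(T-t)\,r_t\bigr),
\qquad
b(s)=\frac{2}{\bar\kappa+h\coth(hs/2)},
\end{equation}
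where $b_0$ is a continuous deterministic function. Define
\begin{equation}\label{eq:pstar}
p^*=\frac1{1+\frac12\sigma_r^2\,b(T/2)^2},
\qquad
q^*=\frac1{1-p^*}=1+\frac2{\sigma_r^2\,b(T/2)^2}.
\end{equation}

\begin{lemma}[Tail of the reciprocal bond price]\label{lem:CIR}
The CIR market satisfies Assumption~\ref{ass:market}. For every $q\in(0,q^*)$ and $n\ge1$,
\[
K^{-q^*}(\log K)^n\le\QQ(\bar D>K)\le K^{-q}\qquad\text{for all large }K .
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:CIR}.
\end{proof}

\begin{theorem}[Critical loss exponent]\label{thm:CIR}
In the CIR market, let $U$ have loss exponent $p$ and let $x\in\mathbb R$.
\begin{enumerate}[label=(\roman*)]
\item If $p\ge p^*$, then $\E U(X_T)=-\infty$ for every claim-size distribution and every admissible strategy. This includes $U(x)=-e^{-\gamma x}$ for all $\gamma>0$ and all $T>0$.
\item If $p<p^*$ and the claims are light-tailed, then $V(x)$ is finite and is attained.
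\item If $-\log\PP(Y>y)\asymp y^k$ with $0<k<1$, then $V(x)$ is finite if and only if $p<kp^*$, and it is then attained.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\Psi(v)=v^{1/p^*}$ and $z>0$. By Proposition~\ref{prop:claims}(a), for large $v=2^i$ the corresponding term of \eqref{eq:series} is at least
\[
v^{1/p^*}\,\QQ\Bigl(\bar D>\frac z{c_0}\,v^{1/p^*-1}\log v\Bigr).
\]
Since $(1/p^*-1)q^*=1/p^*$, Lemma~\ref{lem:CIR} bounds this below by a positive multiple of $(\log v)^{n-q^*}$. Taking $n>q^*$ gives $S(z)=\infty$. By Theorem~\ref{thm:main}, no admissible $X_T$ meets $v^{1/p^*}$ at any scale. The same then holds for $v^{1/p}$ with $p\ge p^*$, and \eqref{eq:link} applies.

(ii) Choose $q$ with $1/(1-p)<q<q^*$, and take $\Psi(v)=v^{1/p}$. Since $\chi(v)=O(v)$, the term of \eqref{eq:series} at $v=2^i$ is $O(v^{(1-q(1-p))/p})$. The exponent is negative, so $z_*=0$. Now use Theorem~\ref{thm:main}, \eqref{eq:link} and Proposition~\ref{prop:exist}.

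(iii) By Lemma~\ref{lem:CIR}, a positive moment $\EQ\bar D^q$ is finite exactly when $q<q^*$. For $p<k$, apply Corollary~\ref{cor:finite}(a) and note that $k/(k-p)<q^*$ means $p<kp^*$. For $p\ge k$, use that finite expected utility for one loss exponent implies the same for all smaller ones. Attainment follows from Proposition~\ref{prop:exist}.
\end{proof}

\begin{remark}[\textbf{The best possible tail}]
The proof also gives a statement without preferences. For light-tailed claims and each $p<p^*$, some admissible strategy has $\PP(X_T<-u)=O(e^{-u^p})$. No admissible strategy has $\PP(X_T<-u)=O(e^{-\varepsilon u^{p^*}})$ for any $\varepsilon>0$.
\end{remark}

\begin{remark}[\textbf{Scope of the admissibility condition}]
In the CIR market with $\E Y<\infty$, Definition~\ref{def:adm} says precisely that the discounted trading gains
\[
\int B^{-1}\pi\cdot(\dd W+\vartheta\,\dd t)
\]
form a supermartingale under the risk-neutral measure. To see this, recall that this measure has density process $DB/D_0$ with respect to $\QQ$, and let $X^{\rm c}$ and $G^{\rm c}$ correspond to $\pi=0$. Since $B\ge1$, the variable $\sup_t|X^{\rm c}_t/B_t|$ has finite risk-neutral mean. The running supremum of $|\int D(a\,\dd t+\beta_0\dd W^0+\dd J)|$ is $\QQ$-integrable. So $G^{\rm c}$ is of class (D) under $\QQ$, hence a martingale. Finally, $G-G^{\rm c}$ equals $DB$ times the discounted gains, and Bayes' rule applies.

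In particular, part (i) covers all bounded positions and all strategies whose discounted gains are bounded below. In \cite{KSS} positions are instead required to be square integrable under $\PP$. We make no claim about such positions when they violate the supermartingale condition.
\end{remark}

For Gaussian rates the critical exponent is $1$, and Theorem~\ref{thm:main} locates the boundary on a finer scale.

\begin{corollary}[Gaussian interest rates]\label{cor:gauss}
Let Assumption~\ref{ass:market} hold and let the claims be light-tailed. Suppose $\log D$ is a Gaussian process under $\QQ$, as in the Vasicek model, with $s^2=\max_t\operatorname{Var}^\QQ(\log D_t)>0$. The profile
\[
\Psi(v)=v\exp\bigl(g\sqrt{\log(1+v)}\bigr)
\]
can be met at every scale if $g>s\sqrt2$, and at no scale if $0\le g<s\sqrt2$. Consequently, a utility with loss exponent $p$ has finite value if and only if $p<1$.
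\end{corollary}

\begin{proof}
The maximum of a continuous Gaussian process satisfies $\log\QQ(\log\bar D>y)\sim-y^2/(2s^2)$ as $y\to\infty$ \cite{MarcusShepp}. By Proposition~\ref{prop:claims}, $\log(z\Psi(v)/\chi(v))=g\sqrt{\log v}+O(\log\log v)$. The term of \eqref{eq:series} at $v=2^i$ is therefore $v^{1-g^2/(2s^2)+o(1)}$ when $g>0$, and Theorem~\ref{thm:main} applies. The case $g=0$ follows by comparison with small $g>0$. The last assertion follows from \eqref{eq:link}, since $v\le\Psi(v)=o(v^{1/p})$ for $p<1$.
\end{proof}

\section{Required Capital and Asymptotically Optimal Hedges}\label{sec:capital}

We return to the general market and ask how much capital is needed when the value is finite. For a risk-aversion parameter $\gamma>0$, define
\[
x_\gamma=\inf\bigl\{x:\ \sup\E U(\gamma X_T)\ge U(0)\bigr\},
\]
where the supremum is over admissible strategies. This is the capital at which running the business is as good as ending with zero for certain. Also set
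\[
\Am(K)=\sup_\tau\EQ(D_\tau-K)^+,
\]
where $\tau$ runs over $\mathbb F^W$-stopping times in $[0,T]$. At time $\tau$, a holding of $(D_\tau-K)^+$ bonds is worth $(1-KP(\tau,T))^+$. Thus $P(0,T)\Am(K)$ is the price of $K$ American puts on the bond with strike $1/K$.

\begin{theorem}[Capital at large risk aversion]\label{thm:capital}
Let Assumption~\ref{ass:market} hold. Suppose that $\log\PP(Y>y)\sim-\xi y$ with $\xi>0$, and that $\log|U(-u)|\sim u^p$ with $0<p<1$. Put $q=1/(1-p)$ and assume $\EQ\bar D^q<\infty$; in the CIR market this means $p<p^*$. Then
\begin{equation}\label{eq:capital}
\lim_{\gamma\to\infty}\frac{x_\gamma}{\gamma^{q-1}}
=\frac{(q-1)\,p^{q-1}}{\xi^q}\;P(0,T)\int_0^\infty K^{q-2}\Am(K)\,\dd K\ \in(0,\infty).
\end{equation}
\end{theorem}

By Corollary~\ref{cor:finite}(a), the moment condition is exactly the condition for a finite value.

\begin{proof}
Put $n=\gamma^{q-1}$, so that $n^{1/p}=n\gamma$. Define
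\[
K(y)=\frac{\dd}{\dd y}(\xi y)^{1/p}=\frac{\xi^{1/p}}p\,y^{1/(q-1)},
\qquad
\Theta=\int_0^\infty\Am(K(y))\,\dd y .
\]
The substitution $y=p^{q-1}\xi^{-q}K^{q-1}$ shows that \eqref{eq:capital} is equivalent to $x_\gamma D_0/n\to\Theta$. The function $\Am$ is nonincreasing and $(D_0-K)^+\le\Am(K)\le\EQ(\bar D-K)^+$, so $0<\Theta<\infty$. Scaling gives
\begin{equation}\label{eq:scale}
\int_0^\infty\Am(sK(y))\,\dd y=s^{1-q}\Theta,\qquad s>0 .
\end{equation}
Fix $\eta>1$, $\delta>0$, $\varepsilon>0$ and an integer $j_0\ge1$.

\medskip\noindent\textbf{Step 1: Lower bound.}
Let $\eta'=\eta^{1+2/p}$ and $K_j=\eta'K(j\delta)$ for $1\le j\le j_0$. There are $\Delta>0$ and $\mathbb F^W$-stopping times $\tau_j$ with values in $[0,T-\Delta]\cup\{\infty\}$ such that, with windows of length $\Delta$,
\begin{equation}\label{eq:near}
\EQ[\underline D_j-K_j;\tau_j<\infty]\ge\Am(K_j)-\varepsilon .
\end{equation}
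Indeed, take a nearly optimal $\tau$ for $\Am(K_j)$, replace it by $\tau\wedge(T-\Delta)$, and set it to $\infty$ if $D\le K_j$ at that time. The loss is at most $2\EQ\sup_{|t-s|\le\Delta}|D_t-D_s|$, which tends to zero with $\Delta$ by dominated convergence.

Let $x$ belong to the set defining $x_\gamma$, and choose a strategy with $\E|U(\gamma X_T)|\le|U(0)|+1$. The assumption on $U$ gives $\E\exp\bigl((\gamma X_T^-/\eta)^p\bigr)\le M$, with $M$ independent of $x$ and $\gamma$. Apply Lemma~\ref{lem:stress} with $\Psi(v)=v^{1/p}$, $c=\eta/\gamma$ and $y_j=n\delta$.

A single claim can reach $y_j$, so $w_j\ge(1-e^{-\lambda2^{-j}\Delta})\PP(Y\ge n\delta)$. Hence $\log(1/w_j)\le\eta\xi n\delta$ for large $n$. Let $\mathcal N$ be the number of finite $\tau_j$. Then
\[
\frac cn\,\EQ\Psi(\eta\ell)
\le\eta^{1+1/p}\,\EQ\Bigl(\frac{\log^+Z}n+\eta\xi\delta\mathcal N\Bigr)^{1/p}
\longrightarrow\eta'\,\EQ(\xi\delta\mathcal N)^{1/p}.
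\]
Since $K(\cdot)$ is increasing,
\[
\eta'(\xi\delta\mathcal N)^{1/p}=\eta'\int_0^{\delta\mathcal N}K(y)\dd y\le\delta\sum_{j\le\mathcal N}K_j\le\delta\sum_{j\le j_0}K_j\one\{\tau_j<\infty\}.
\]
Dividing \eqref{eq:stress} by $n$ and using \eqref{eq:near}, we obtain
\[
\liminf_{\gamma\to\infty}\frac{x_\gamma D_0}n\ge\delta\sum_{j\le j_0}\bigl(\Am(K_j)-\varepsilon\bigr).
\]
Let $\varepsilon\to0$, $j_0\to\infty$, $\delta\to0$ and $\eta\to1$, in this order. By \eqref{eq:scale}, the lower limit is at least $\Theta$.

\medskip\noindent\textbf{Step 2: One American hedge for each layer of claims.}
Let $\tilde K(y)=\eta^{-2}K(y)$ and $\tilde K_j=\tilde K((j-1)\delta)$. Divide the aggregate claims into layers of width $n\delta$:
\[
J^{(j)}_t=\min\bigl\{(J_t-(j-1)n\delta)^+,\ n\delta\bigr\},\qquad 1\le j\le j_0 .
\]
The Doob--Meyer decomposition of the Snell envelope supplies a continuous $(\QQ,\mathbb F^W)$-martingale $M^j\ge(D-\tilde K_j)^+$ with $M^j_0=\Am(\tilde K_j)$. Hold as many units of $M^j$ as there is unused room in layer $j$. Measured in bonds, this position has value
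\begin{align*}
\Pi^j_t&=n\delta M^j_0+\int_0^t\bigl(n\delta-J^{(j)}_{s-}\bigr)\dd M^j_s\\
&=\bigl(n\delta-J^{(j)}_t\bigr)M^j_t+\int_0^tM^j_s\,\dd J^{(j)}_s
\ \ge\ \int_0^t(D_s-\tilde K_j)^+\dd J^{(j)}_s .
\end{align*}
For the claims beyond the last layer, put $F_{j_0}=\int_{j_0\delta}^\infty(\bar D-\tilde K(y))^+\dd y$. This is at most $C\bar D^q$, so $\EQ F_{j_0}\to0$ as $j_0\to\infty$.

With $t(y)=\inf\{t:J_t\ge y\}$ we have $\int_0^TD\,\dd J=\int_0^{J_T}D_{t(y)}\dd y$. In layer $j$ the integrand is at most $(D_{t(y)}-\tilde K_j)^++\tilde K(y/n)$. Beyond the last layer it is at most $(\bar D-\tilde K(y/n))^++\tilde K(y/n)$. Integration gives
\begin{equation}\label{eq:layers}
\int_0^TD\,\dd J\le\sum_{j\le j_0}\Pi_T^j+nF_{j_0}+\frac{(\xi J_T)^{1/p}}{\eta^2\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 3: Upper bound.}
Young's inequality with exponents $q$ and $1/p$ gives $\bar D|\zeta|\le\varepsilon n\bar D^q+C_\varepsilon\gamma^{-1}|\zeta|^{1/p}$. Consider the nonnegative portfolio
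\[
\Pi_t=\sum_{j\le j_0}\Pi^j_t+\EQ\bigl[R_0+nF_{j_0}+\varepsilon n(\bar D^q+1)\,\big|\,\mathcal F^W_t\bigr].
\]
Take $xD_0=\Pi_0$ and $G=\Pi-\Pi_0$, which is admissible. By \eqref{eq:forward}, \eqref{eq:R} and \eqref{eq:layers},
\[
\gamma X_T\ge\varepsilon n\gamma-\eta^{-2}(\xi J_T)^{1/p}-C_\varepsilon|\zeta|^{1/p}.
\]
Thus $\gamma X_T\to\infty$ almost surely. Since $u\mapsto u^p$ is subadditive,
\[
|U(\gamma X_T)|\le C\exp\bigl((\eta\gamma X_T^-)^p\bigr)\le C\exp\bigl(\eta^{-p}\xi J_T+C|\zeta|\bigr).
\]
The right side does not depend on $\gamma$, and it is $\PP$-integrable because $\eta^{-p}\xi<\xi$. Hence $\E U(\gamma X_T)\to U(\infty)>U(0)$, so $x_\gamma D_0\le\Pi_0$ for large $\gamma$. Comparing the sum with the integral in \eqref{eq:scale},
\[
\limsup_{\gamma\to\infty}\frac{x_\gamma D_0}n
\le\delta\Am(0)+\eta^{2(q-1)}\Theta+\EQ F_{j_0}+\varepsilon\,\EQ(\bar D^q+1).
\]
The same order of limits as in Step 1 finishes the proof.
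\end{proof}

\section{Numerical Values and Economic Implications}\label{sec:econ}

Table~\ref{tab:p} evaluates \eqref{eq:pstar}. The first two rows use parameter sets from \cite{KSS}, with $\nu=0$. The exponent decreases with the horizon, towards $(\bar\kappa+h)/(2h)>1/2$.

\begin{table}[ht]
\centering
\caption{Critical loss exponent for light-tailed claims.}\label{tab:p}
\medskip
\begin{tabular}{ccccc}
\toprule
$\bar\kappa$ & $\sigma_r$ & $T$ & $b(T/2)$ & $p^*$\\
\midrule
$0.6$ & $0.10$ & $10$ & $1.568$ & $0.988$\\
$0.6$ & $0.15$ & $10$ & $1.549$ & $0.974$\\
$0.1$ & $0.10$ & $10$ & $3.812$ & $0.932$\\
$0.1$ & $0.10$ & $30$ & $6.643$ & $0.819$\\
\bottomrule
\end{tabular}
\end{table}

For exponential utility, Lemma~\ref{lem:forward} gives $V(x)=e^{-\gamma D_0x}V(0)$. Applied from time $t$, this identifies the coefficient of the exponential-affine form as $A(t,r)=\gamma/P(t,T)$. The term quadratic in $x$ that motivates the projection in \cite{KSS} cancels once the generator includes the covariation between the bond position and the short rate. The real obstacle is that $A$ grows exponentially in $r$.

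A truncated computation can miss this obstacle. Take the first row of the table with $\theta=0.05$, $\gamma=0.5$ and $\xi=1.2$, as in \cite{KSS}. The inequality $A<\xi$ first fails near $r=0.28$, beyond both truncation levels $0.20$ and $0.25$ used there. Such rates are very unlikely, but they make the untruncated value $-\infty$.

The failure needs both random rates and jumps. If $J$ is removed from the CIR model, the insurer can replicate $R_0+\frac12\gamma\beta_0^2\int_0^TD_t^2\dd t$, whose price is finite because $q^*>2$. Then $\E[e^{-\gamma X_T}\mid W]$ is bounded. Thus the exponential problem is always finite in the diffusion approximation and never finite with the claims being approximated.

For light-tailed claims, $p^*$ does not depend on the initial surplus, the premium rate, the claim intensity or the stock parameters. It is also unchanged by a fixed quota-share or per-claim excess-of-loss treaty with positive retention, since the retained claims are again light-tailed and compound Poisson.

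Finally, Theorem~\ref{thm:capital} shows what a very cautious insurer should hold. Its danger is having to pay large claims while bonds are cheap. Each layer of aggregate claims is therefore backed by the hedging portfolio of an American bond put, which is sold as the layer fills. Higher layers use puts that are further out of the money.

\section{Conclusion}\label{sec:conclusion}

For a complete Brownian financial market satisfying Assumption~\ref{ass:market} and independent compound Poisson claims, one series decides, up to scale, which doubling tail profiles an insurer can attain by admissible trading. With CIR rates and light-tailed claims, the utilities with a loss exponent that give a finite value are exactly those with $p<p^*$. Exponential utility is never among them. Below the threshold an optimal strategy exists. Under the tail assumptions of Theorem~\ref{thm:capital}, the capital required at large risk aversion is, to first order, the price of a strip of American bond puts.

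We have not obtained a formula for the optimal strategy at fixed risk aversion. The corresponding questions for polynomial loss functions, for claim intensities driven by the market, and for partially hedgeable rates are also left open.

\begin{thebibliography}{99}
\small

\bibitem{AP} L. Andersen and V. Piterbarg. Moment explosions in stochastic volatility models. \emph{Finance Stoch.} 11 (2007), 29--50.

\bibitem{Becherer} D. Becherer. Rational hedging and valuation of integrated risks under constant absolute risk aversion. \emph{Insurance Math. Econom.} 33 (2003), 1--28.

\bibitem{BFG} S. Biagini, M. Frittelli and M. Grasselli. Indifference price with general semimartingales. \emph{Math. Finance} 21 (2011), 423--446.

\bibitem{BrachettaCeci} M. Brachetta and C. Ceci. Optimal proportional reinsurance and investment for stochastic factor models. \emph{Insurance Math. Econom.} 87 (2019), 15--33.

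\bibitem{Browne} S. Browne. Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin. \emph{Math. Oper. Res.} 20 (1995), 937--958.

\bibitem{CarassusRasonyi} L. Carassus and M. R\'asonyi. Risk-averse asymptotics for reservation prices. \emph{Ann. Finance} 7 (2011), 375--387.

\bibitem{CIR} J. Cox, J. Ingersoll and S. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53 (1985), 385--407.

\bibitem{Six} F. Delbaen, P. Grandits, T. Rheinl\"ander, D. Samperi, M. Schweizer and C. Stricker. Exponential hedging and entropic penalties. \emph{Math. Finance} 12 (2002), 99--123.

\bibitem{DS} F. Delbaen and W. Schachermayer. A compactness principle for bounded sequences of martingales with applications. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications}, Progr. Probab. 45, Birkh\"auser, 1999, 137--173.

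\bibitem{EKM} N. El Karoui and A. Meziou. Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. \emph{Ann. Probab.} 36 (2008), 647--697.

\bibitem{Fernandez} B. Fern\'andez, D. Hern\'andez-Hern\'andez, A. Meda and P. Saavedra. An optimal investment strategy with maximal risk aversion and its ruin probability. \emph{Math. Methods Oper. Res.} 68 (2008), 159--179.

\bibitem{Geman} H. Geman, N. El Karoui and J.-C. Rochet. Changes of num\'eraire, changes of probability measure and option pricing. \emph{J. Appl. Probab.} 32 (1995), 443--458.

\bibitem{KaratzasShreve} I. Karatzas and S. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.

\bibitem{KSS} N. Karimi, F. Shokrollahi and M. Shahmoradi. Optimal surplus management for insurers under stochastic interest rates and jump-driven liabilities. arXiv:2607.21687, 2026.

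\bibitem{KornKraft} R. Korn and H. Kraft. On the stability of continuous-time portfolio problems with stochastic opportunity set. \emph{Math. Finance} 14 (2004), 403--414.

\bibitem{MarcusShepp} M. Marcus and L. Shepp. Sample behavior of Gaussian processes. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~II, 1972, 423--441.

\bibitem{OwenZitkovic} M. Owen and G. \v Zitkovi\'c. Optimal investment with an unbounded random endowment and utility-based pricing. \emph{Math. Finance} 19 (2009), 129--159.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{RS} S. Robertson and K. Spiliopoulos. Indifference pricing for contingent claims: large deviations effects. \emph{Math. Finance} 28 (2018), 335--371.

\bibitem{YangZhang} H. Yang and L. Zhang. Optimal investment for insurer with jump-diffusion risk process. \emph{Insurance Math. Econom.} 37 (2005), 615--634.

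\bibitem{Young} V. Young. Pricing in an incomplete market with an affine term structure. \emph{Math. Finance} 14 (2004), 359--381.

\end{thebibliography}

\appendix

\section{Technical Proofs}

\subsection{Quantiles of Aggregate Claims (Proposition~\ref{prop:claims})}\label{app:claims}

Let $N'$ be a Poisson variable with a fixed positive mean, and let $n\sim sv/\log v$ with $s>0$. Stirling's formula shows that $\PP(N'\ge n)=e^{-(s+o(1))v}$ as $v\to\infty$.

(a) Choose $y_0>0$ with $\PP(Y\ge y_0)>0$. The number of claims of size at least $y_0$ is Poisson. Taking $s=1/2$ gives $\chi(v)\ge y_0v/(2\log v)$ for large $v$.

(b) In both cases $\E e^{sY^k}<\infty$ for some $s>0$, with $k=1$ in the light-tailed case. Since $J_T^k\le\sum_{n\le N_T}Y_n^k$, we have $\E e^{sJ_T^k}<\infty$, and Markov's inequality gives $\chi(v)=O(v^{1/k})$. The reverse bound in the second case follows from $\PP(J_T\ge y)\ge(1-e^{-\lambda T})\PP(Y\ge y)$.

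(c) Conditioning on the number of claims gives
\[
\PP(J_{\varepsilon T}\ge y)=e^{(1-\varepsilon)\lambda T}\,\E\bigl[\varepsilon^{N_T};J_T\ge y\bigr].
\]
Take $n=\lfloor2v/\log v\rfloor$. For large $v$ we have $\PP(N_T>n)\le\frac12e^{-v}$ and $\varepsilon^n\ge e^{-2mv}$. Therefore
\[
\PP\bigl(J_{\varepsilon T}\ge\chi(v)\bigr)\ge\varepsilon^n\,\PP\bigl(J_T\ge\chi(v),\,N_T\le n\bigr)\ge\tfrac12e^{-(2m+1)v}\ge e^{-(2m+2)v}.
\]

\subsection{Existence of an Optimal Strategy (Proposition~\ref{prop:exist})}\label{app:exist}

We use the following consequence of \cite[Theorem D]{DS}. Let $G^n$ be stochastic integrals on $[0,T]$ with respect to a fixed local martingale. Suppose that $G_t^n\ge-w$ for all $n$ and $t$, with $w$ integrable, and that $G^n_T\to f$ almost surely. Then there is a stochastic integral $G$ with respect to the same local martingale which is a supermartingale and satisfies $G_T\ge f$.

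Take a maximizing sequence with gains $G^n$ and terminal surpluses $X_T^n$. For a suitable $c$, the variables $\Xi_n=((X_T^n)^-/c)^p$ satisfy $\sup_n\E e^{\Xi_n}<\infty$. Splitting according to whether $\Xi_n\le2\log^+Z$ gives
\[
\EQ\Xi_n^m\le\EQ(2\log^+Z)^m+\E\bigl[\Xi_n^me^{\Xi_n/2}\bigr].
\]
So $(X_T^n)^-$ is bounded in every $L^m(\QQ)$. By \eqref{eq:forward},
\[
(G^n_T)^-\le(X^n_T)^-+|x|D_0+|R|,
\]
which is bounded in $L^{1+2\varepsilon}(\QQ)$ for some $\varepsilon>0$. Since $\EQ G^n_T\le0$, the sequence $G^n_T$ is bounded in $L^1(\QQ)$.

By Koml\'os' theorem we may pass to forward convex combinations and assume that $G^n_T\to f$ almost surely. The new sequence is admissible, obeys the same bounds, and is maximizing by concavity. Its negative parts converge in $L^{1+\varepsilon}(\QQ)$, so along a subsequence they are dominated by a single $F\in L^{1+\varepsilon}(\QQ)$. The supermartingale property gives $G^n_t\ge-\sup_s\EQ[F\mid\mathcal F_s]$, and this bound is integrable by Doob's inequality.

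The cited result now provides an admissible $G$ with $G_T\ge f$. Since $U$ is increasing, continuous and negative, Fatou's lemma shows that $G$ is optimal. Uniqueness under strict concavity follows by averaging two optimizers.

\subsection{Tail of the Reciprocal Bond Price (Lemma~\ref{lem:CIR})}\label{app:CIR}

Write $\sigma=\sigma_r$. Here $\varsigma_t=(-\sigma b(T-t)\sqrt{r_t},\,0)$, and $\vartheta^2$ is a function of $r$ with at most linear growth. The change of drift in $W^1$ turns the rate equation into
\[
\dd r_t=\bigl(\kappa\theta-\kappa_T(t)r_t\bigr)\dd t+\sigma\sqrt{r_t}\,\dd W^{\QQ,1}_t,
\qquad\kappa_T(t)=\bar\kappa+\sigma^2b(T-t).
\]
This equation has a unique nonexplosive solution, so the corresponding stochastic exponential has mean one. Given $W^1$, the exponential for $W^2$ has a deterministic integrand and also has mean one. Thus $\E Z=1$. The coefficients of the rate equation have linear growth, so all moments of $r_t$, $\vartheta_t$ and $\varsigma_t$ are bounded on $[0,T]$ under $\QQ$.

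\medskip\noindent\textbf{Step 1: The scale of $r_t$.}
Let $e_T(t)=\exp(-\int_0^t\kappa_T)$, and let $s$ solve $s'=\frac12\sigma^2-\kappa_Ts$ with $s(0)=0$. We claim that
\begin{equation}\label{eq:s}
\frac1{s(t)}=b(T-t)+\frac2{\sigma^2b(t)},\qquad 0<t\le T .
\end{equation}
The function $b$ solves $b'=1-\bar\kappa b-\frac12\sigma^2b^2$ with $b(0)=0$. Call the two terms on the right of \eqref{eq:s} $g_1$ and $g_2$. Then
\[
g_1'=-1+\bar\kappa g_1+\tfrac12\sigma^2g_1^2,\qquad g_2'=1+\bar\kappa g_2-\tfrac12\sigma^2g_2^2 .
\]
Their sum $g$ satisfies $g'=\kappa_Tg-\frac12\sigma^2g^2$ and $g(0+)=\infty$. Hence $1/g=s$, which is \eqref{eq:s}.

The function $b$ is increasing, so $(\log b)'=1/b-\bar\kappa-\frac12\sigma^2b$ is decreasing. Therefore $b(t)b(T-t)$ is largest at $t=T/2$. By \eqref{eq:s},
\begin{equation}\label{eq:max}
\max_{0\le t\le T}s(t)\,b(T-t)=s(T/2)\,b(T/2)=\frac1{q^*}.
\end{equation}

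\medskip\noindent\textbf{Step 2: Upper bound.}
Let $q<q'<q^*$. By \eqref{eq:max}, for small $\varepsilon>0$ the bounded function $f=1/(s+\varepsilon e_T)$ satisfies $f(t)\ge q'b(T-t)$ on $[0,T]$. It also solves $f'=\kappa_Tf-\frac12\sigma^2f^2$. By It\^o's formula,
\[
M_t=\exp\Bigl(f(t)r_t-\kappa\theta\int_0^tf\Bigr)
\]
is a positive $\QQ$-local martingale. By \eqref{eq:bond}, $D_t^{q'}\le CM_t$. The maximal inequality for positive supermartingales gives $\QQ(\bar D>K)\le CK^{-q'}$, which is at most $K^{-q}$ for large $K$. Since $q^*>1$, this also completes the verification of Assumption~\ref{ass:market}.

\medskip\noindent\textbf{Step 3: Lower bound.}
Under $\QQ$, the process $r_t/e_T(t)$ is a squared Bessel process of dimension $4\kappa\theta/\sigma^2$, run with the clock $s(t)/(2e_T(t))$. By its transition law \cite[Chapter XI]{RY}, $r_t/s(t)$ is a unit-scale gamma variable with random shape $2\kappa\theta/\sigma^2+N'$. Here $N'$ is Poisson with mean $r_0e_T(t)/s(t)>0$.

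A gamma variable with shape at least $n+2$ exceeds $y$ with probability at least $y^{n+1}e^{-y}/(n+1)!$. Hence, for some $c_n>0$,
\[
\QQ\bigl(r_{T/2}/s(T/2)>y\bigr)\ge c_n\,y^{n+1}e^{-y},\qquad y>0 .
\]
By \eqref{eq:bond} and \eqref{eq:max}, this is the probability that $D_{T/2}>K$ when $y=q^*(\log K-b_0(T/2))$. Thus $\QQ(\bar D>K)\ge K^{-q^*}(\log K)^n$ for large $K$.

\end{document}
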